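# Contraction or chaos under perfect attitude tracking at constant airspeed: an exact criterion for a fixed-wing UAV model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what the flight direction of a fixed-wing unmanned aerial vehicle (UAV) can do once attitude and airspeed are tracked without error. The airspeed is constant, the air is still, the aerodynamic force is an arbitrary $C^1$ function of the body velocity, and thrust and attitude rates are unrestricted. First, no attitude command leads to the thrust singularity if the minimum broadside drag exceeds the weight, whereas a constant command can do so if this drag is smaller. Then, in the former case, the best exponent $\Lambda$ for the separation of two flights under a common command is found explicitly. Furthermore, the supremum of the topological entropy over periodic commands is proved to equal $\max\{\Lambda,0\}$. Hence every command makes the UAV forget its initial flight direction if $\Lambda<0$, and some perfectly tracked periodic command produces chaos if $\Lambda>0$. The nearly extremal commands use fast rotations near $90^\circ$ incidence. For a symmetric UAV with quadratic aerodynamics and a nondegenerate stall, chaos at high airspeed is also obtained within an arbitrarily small incidence window. Finally, an example shows that chaos is possible even when every constant attitude gives a globally stable trim.

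## 1. Introduction

Many autopilots for fixed-wing UAVs use three moments and the thrust to track three attitude angles and the airspeed. Sliding mode schemes of this kind are developed by Castañeda et al. [2] and by Zhang, Zhang and Dong [1], who add adaptive dynamic programming. The thrust law in [1] divides by $\cos\alpha\cos\beta$, where $\alpha$ is the angle of attack and $\beta$ is the sideslip angle. This factor is assumed not to vanish, and the stability theorems concern the tracking errors and network weights. However, $\alpha$ and $\beta$ are states that no remaining input controls, and they decide where the UAV flies. It is therefore natural to ask whether perfect attitude and airspeed tracking determines the flight path.

The study of aircraft with some variables held by the controls goes back to Neumark [4], and internal dynamics are still commonly assessed through eigenvalues along a nominal trajectory [5]. For large flight envelopes, Pucci et al. [6] and Pucci [7] study the inverse problem of finding the attitude for a given velocity, including its nonuniqueness under stall. Bifurcations of aircraft motion with free rotational dynamics are surveyed in [8]. For general systems, contraction implies that initial conditions are forgotten [9], while stability for all constant inputs does not exclude chaos for periodic inputs [10]. These results leave three problems open for the present setting.

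- The thrust singularity is excluded by assumption, both in [1] and in the speed controller of [3, Proposition 1].
- Tests at trim conditions do not cover arbitrary three-dimensional attitude commands.
- A contraction test in a chosen metric is normally only sufficient, so its failure says nothing about the actual motion.

The contributions of this paper, all for the model of Section 2, are as follows.

1. The singularity is shown to be governed by a comparison of broadside drag and weight, independently of the attitude rates.
2. When that drag is larger, the worst-case separation exponent $\Lambda$ is computed exactly, and the supremum of the entropy over periodic commands is shown to be $\max\{\Lambda,0\}$. The key observation is that thrust at large incidence can move and fold an arc of flight directions in arbitrarily short time, with arbitrarily small loss of length.
3. Under additional symmetry, scaling and stall conditions, chaos at high airspeed is obtained near a single stalled incidence.

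The fast rotations used below are related to Moreau's sweeping process [11]. The horseshoe criterion is a standard covering argument [12], and the entropy upper bound is the usual application of Ruelle's inequality on surfaces [13, 14].

Section 2 formulates the problem. Section 3 gives the main results. Examples and the conclusion follow in Sections 4 and 5.

## 2. Problem formulation

### 2.1 Fixed-wing UAV model

With gravity resolved in body axes, the Newton–Euler model of [1] reads

$$
\begin{aligned}
\dot r&=Rv,& \dot v&=(F+T_xe_1)/m+gR^Te_3-\omega\times v,\\
\dot R&=R[\omega]_\times,& I\dot\omega&=-\omega\times I\omega+M.
\end{aligned}\tag{1}
$$

Here $r$ is the position, $v$ the body velocity, $R\in SO(3)$ the attitude, $\omega$ the angular rate, $T_x$ the thrust and $M$ the control moment.

**Assumption 1.** The aerodynamic force $F=(F_x,F_y,F_z)$ is a $C^1$ function of $v\ne0$ alone. There is no wind or force disturbance, and no limits are imposed on $T_x$ and $M$.

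As in [3, 6], rotational and unsteady effects on $F$ are thus neglected. Stall is allowed. Assumption 1 holds throughout.

### 2.2 Internal dynamics

Fix the airspeed $V>0$. A *command* is a locally Lipschitz curve $R(t)$, which is tracked exactly. Define the flight direction $n=Rv/V$, the nose direction $b=Re_1$, and

$$
\nu=R^Tn=(\cos\alpha\cos\beta,\ \sin\beta,\ \sin\alpha\cos\beta),\qquad c=n\cdot b=\cos\alpha\cos\beta .
$$

Forward flight means $c>0$. Put

$$
a=\frac{RF(V\nu)+mge_3}{mV},\qquad \kappa=-n\cdot a=\frac{D(\nu)-mg\,n\cdot e_3}{mV},
$$

where $D(\nu)=-\nu\cdot F(V\nu)$ is the drag. By (1), $\dot n=a+T_xb/(mV)$. The constraint $n\cdot\dot n=0$ gives

$$
\dot n=Z(n):=a+\frac{\kappa}{c}\,b,\qquad T_x=mV\frac{\kappa}{c}.\tag{2}
$$

Let $\bar a$ be a bound on $\|a\|$, so that $\|\dot n\|\le\bar a(1+1/c)$. The *minimum broadside drag* is

$$
D_\perp=\min\{D(\nu):\|\nu\|=1,\ \nu_1=0\}.
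$$

Next, write $\nu=c\,(1,\xi)$ with $\xi=(\xi_y,\xi_z)\in\mathbb R^2$ and $c=(1+\|\xi\|^2)^{-1/2}$. Define

$$
N(\xi)=-\frac{(F_y,F_z)(V\nu)}{mVc}
$$

and, with $N'$ its Jacobian,

$$
\boxed{\ \Lambda=\sup_{\xi\in\mathbb R^2,\ \|\eta\|=1}\frac{(g/V)|\sigma|-\eta^TN'(\xi)\eta}{1-\sigma^2},\qquad \sigma=\frac{\xi\cdot\eta}{\sqrt{1+\|\xi\|^2}}.\ }\tag{3}
$$

*Objective:* Determine when the solutions of (2) exist for all commands, how fast two of them can separate, and how complicated they can be under a periodic command.

### 2.3 Preliminaries

**Notation 1.** The angle between unit vectors is $d(\cdot,\cdot)$, and $\mathbb H(b)=\{n:\|n\|=1,\ n\cdot b>0\}$. The flow of (2) from time $0$ to $t$ is $\Phi_t$, and its derivative in the initial state is $\Phi_t'$. An *arc* is a closed great-circle arc with length in $(0,\pi)$.

**Definition 1.** Let $B=[-\ell,\ell]\times[-\epsilon,\epsilon]$ and $B_j=J_j\times[-\epsilon,\epsilon]$, where $J_0,J_1\subset[-\ell,\ell]$ are disjoint closed intervals. A continuous map $P=(P_x,P_y):B\to\mathbb R^2$ is a *horseshoe map* if $|P_y|<\epsilon$ and, for each $j$, $P_x>\ell$ on one vertical edge of $B_j$ and $P_x<-\ell$ on the other.

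This property persists under uniformly small perturbations.

**Proposition 1.** Let $P_1,\dots,P_k$ be horseshoe maps for the same rectangles. For every binary word $j_1\dots j_k$ there are points $z_i\in B_{j_i}$ with $P_i(z_i)=z_{i+1}$, where indices are taken modulo $k$.

*Proof.* Write $z_i=(x_i,y_i)$. On the box $\prod_iB_{j_i}$, the function $P_{i,x}(z_i)-x_{i+1}$ has opposite signs on the two faces normal to $x_i$. The function $P_{i,y}(z_i)-y_{i+1}$ has opposite signs on the two faces normal to $y_{i+1}$. By the Poincaré–Miranda theorem [16], continuous functions with these sign properties have a common zero. ∎

## 3. Main results

### 3.1 Thrust singularity

**Theorem 1.**

(a) If $D_\perp>mg$, then for every command and every $n(0)\in\mathbb H(b(0))$, the solution of (2) exists with $c>0$ for all $t\ge0$. If $\|\dot b\|\le\Omega$, then $\limsup_{t\to\infty}|T_x|\le C(1+\Omega)$, with $C$ independent of the command and the initial state.

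(b) If $D_\perp<mg$, there are a constant command and a nonempty open set of initial states for which $c$ reaches zero at a finite time $t^*$, with $-T_x$ of exact order $(t^*-t)^{-1/2}$.

*Proof.* From (2),

$$
\frac{d}{dt}c^2=2\kappa+2c\,(a\cdot b+n\cdot\dot b).\tag{4}
$$

(a) By compactness, there are $\kappa_0,c_0>0$ such that $\kappa\ge\kappa_0$ whenever $0\le c\le c_0$. On an interval where $\|\dot b\|\le\Omega$, set $c_\Omega=\min\{c_0,\kappa_0/(2\bar a+2\Omega)\}$. The right side of (4) is at least $\kappa_0$ when $c\le c_\Omega$. Hence

$$
c(t)^2\ge\min\{c_\Omega^2,\ c(0)^2+\kappa_0t\}.\tag{5}
$$

This gives global existence and $\limsup|T_x|\le mV\bar a/c_\Omega$.

(b) Let $\nu_0$ attain $D_\perp$, and fix $R$ with $R\nu_0=e_3$. At $n=e_3$ we have $c=0$ and $\kappa<0$. Thus, for some $\kappa_1>0$, the inequalities $\kappa\le-\kappa_1$ and $-4\bar a\le\frac{d}{dt}c^2\le-\kappa_1$ hold in a neighborhood of $e_3$. The component of $n$ orthogonal to $b$ moves with speed at most $\bar a$. A solution starting close enough to $e_3$ therefore stays in this neighborhood until it reaches $c=0$ at a time $t^*\le c(0)^2/\kappa_1$. Since $c^2$ is of exact order $t^*-t$, the claim follows from (2). ∎

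In Subsections 3.2–3.4 it is assumed that $D_\perp>mg$.

### 3.2 Maneuver design

The maneuvers below act on a whole set of initial flight directions through one common command.

**Definition 2.** Let $f$ map a compact set $K$ continuously into the sphere, with $K$ and $f(K)$ each contained in an open hemisphere. The map is *flyable in time* $t\ge0$ if, for every $\varepsilon>0$, some command of duration $t'$ satisfies

$$
|t'-t|<\varepsilon,\qquad K\subset\mathbb H(b(0)),\qquad \sup_{n\in K}d(\Phi_{t'}(n),f(n))<\varepsilon .
$$

**Proposition 2.** In Definition 2, the initial and final attitudes can be prescribed as any $R_0,R_1$ with $K\subset\mathbb H(R_0e_1)$ and $f(K)\subset\mathbb H(R_1e_1)$. A composition of flyable maps is flyable, and the times add.

*Proof.* Suppose that two nose directions satisfy $n\cdot b'\ge2c_1$ and $n\cdot b''\ge2c_1$ on a compact set, with $c_1>0$. Their normalized convex combinations satisfy the same inequality. Join the two attitudes by moving the nose through these combinations and then rolling, in total time $\delta$. While a solution from the set is within $c_1$ of its starting point, it has $c\ge c_1$ and speed at most $\bar a(1+1/c_1)$. Its displacement is therefore $O(\delta)$.

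Attach such a change of attitude at each end of an approximating command. The flow of that command is uniformly continuous near $K$, which gives the first claim.

For a composition, choose the second command first. Its flow is uniformly continuous near its compact domain. Then choose the first command to be sufficiently accurate and to end at the initial attitude of the second. ∎

**Proposition 3 (sweep).** Let $p\perp b_0$ be unit vectors, and let $\mathcal M$ be a half great circle from $p$ to $-p$. Let $\Pi(n)$ be the point of $\mathcal M$ with $d(p,\Pi(n))=d(p,n)$. Suppose that a compact set $K$ lies in the closure of $\mathbb H(b_0)$ and in some open hemisphere. Then $\Pi|_K$ is flyable in time $0$.

*Proof.* The set $K$ cannot contain both $\pm p$, so $\Pi(K)$ lies in an arc and hence in an open hemisphere.

*Step 1:* Assume that $K\subset\mathbb H(b_0)$. Use latitude $x$ and longitude $\varphi$ about the pole $p$, with $\mathbb H(b_0)=\{0<\varphi<\pi\}$. Let $\varphi_1\in[\pi,3\pi)$ be the longitude of $\mathcal M$. Starting from $b=b_0$, rotate the UAV about $p$ at rate $\Omega$ for time $\varphi_1/\Omega$. Then

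$$
c=\cos x\,\sin\chi,\qquad \chi=\varphi-\Omega t .
$$

The thrust is always orthogonal to $p$. Consequently $|\dot n\cdot p|\le\bar a$ however large the thrust becomes, and $\sin x$ changes by at most $3\pi\bar a/\Omega$.

Take any sufficiently small $\epsilon>0$, so that $\cos x\ge2\epsilon$ and $\epsilon\le\varphi\le\pi-\epsilon$ on $K$. For large $\Omega$, $\cos x\ge\epsilon$ throughout the maneuver. Whenever $\epsilon\le\chi\le\pi-\epsilon$, we have $c\ge\epsilon\sin\epsilon$, and thus

$$
\dot\chi\le-\Omega+C_\epsilon,
$$

with $C_\epsilon$ independent of $\Omega$. For large $\Omega$, $\chi$ reaches $\epsilon$ by time $(\pi-2\epsilon)/(\Omega-C_\epsilon)<\pi/\Omega$ and cannot exceed $\epsilon$ afterwards. Theorem 1 gives $\chi>0$. The final longitude therefore lies in $(\varphi_1,\varphi_1+\epsilon]$. Choosing $\epsilon$ small and then $\Omega$ large proves this case.

*Step 2:* In general, let $K\subset\mathbb H(b')$. Choose rotations $Q_\delta$, tending to the identity as $\delta\downarrow0$, that carry $b_0$ to the direction of $b_0+\delta b'$. Then $K\subset\mathbb H(Q_\delta b_0)$, so $Q_\delta\Pi Q_\delta^{-1}$ is flyable on $K$ in time $0$ by Step 1. These maps converge uniformly to $\Pi$, because $\Pi$ is continuous on the whole sphere. ∎

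**Proposition 4 (transport and fold).** Every isometry between two arcs is flyable in time $0$. So is the fold $x\mapsto|x|$ of an arc, where $x$ is arc length measured from one of its points.

*Proof.* Let $K$ be an arc and $b_0$ a unit normal to its plane. Taking $p$ to be the point $x=0$ in Proposition 3 gives the fold. Taking $p$ to be an endpoint gives every rotation of $K$ about that endpoint.

Suppose that a rotation $Q$ is flyable on $K$ in time $0$, and let $Q_1$ be a rotation about an endpoint of $K$. Then $QQ_1Q^{-1}$ is a rotation about an endpoint of $QK$. Hence $QQ_1=(QQ_1Q^{-1})Q$ is flyable on $K$ in time $0$. Rotations about two nonparallel axes generate $SO(3)$, and every isometry between arcs is the restriction of a rotation. ∎

By Proposition 4, flyable maps between arcs can be treated as maps between real intervals, wherever the arcs are located.

**Remark 1.** Equation (2) does not contain $\dot R$. On compact sets and finite time intervals, its flow depends continuously on the command in the uniform norm. All commands constructed in this paper can therefore be made smooth, with periodicity preserved. A smooth curve $b(t)$ has zero area, so a further small constant rotation makes it avoid $\pm e_3$. The pitch angles $\pm\pi/2$, which are excluded in [1], are then never reached.

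### 3.3 Exact separation exponent

**Theorem 2.** Let $D_\perp>mg$. Then $\Lambda$ is finite, and any two solutions of (2) under a common command satisfy

$$
d(n_1(t),n_2(t))\le e^{\Lambda t}\,d(n_1(0),n_2(0)).\tag{6}
$$

There are no constants $C$ and $\mu<\Lambda$ such that (6) holds for all commands with $Ce^{\mu t}$ in place of $e^{\Lambda t}$.

*Proof.* The proof consists of three steps.

*Step 1: The local rate.* Fix $R$, and let $\gamma\in\mathbb R^2$ consist of the last two components of $(g/V)R^Te_3$. The last two components of $R^Ta$ are $\gamma-cN(\xi)$. For two directions $n_1,n_2\in\mathbb H(b)$, we have $n_2/c_2-n_1/c_1=R(0,\xi_2-\xi_1)$, so

$$
Z(n_1)\cdot n_2=c_2\,a_1\cdot\Big(\frac{n_2}{c_2}-\frac{n_1}{c_1}\Big)=c_1c_2\Big(N(\xi_1)-\frac{\gamma}{c_1}\Big)\cdot(\xi_1-\xi_2).
$$

Add the identity with the indices exchanged, and use $Z(n_i)\cdot n_i=0$. This yields

$$
(n_1-n_2)\cdot(Z(n_1)-Z(n_2))=-c_1c_2(\xi_1-\xi_2)\cdot\big[N(\xi_1)-N(\xi_2)-(c_1^{-1}-c_2^{-1})\gamma\big].\tag{7}
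$$

Set $\xi_2=\xi$ and $\xi_1=\xi+\epsilon\eta$ with $\|\eta\|=1$. Then

$$
\|n_1-n_2\|^2=\epsilon^2c^2(1-\sigma^2)+o(\epsilon^2),\qquad c_1^{-1}-c_2^{-1}=\epsilon\sigma+o(\epsilon).
$$

Let $\tau$ be the unit tangent vector corresponding to $\eta$. Letting $\epsilon\to0$ in (7), the logarithmic growth rate of a variation in direction $\tau$ is

$$
\rho:=\tau\cdot\partial_\tau Z=\frac{\sigma\,\gamma\cdot\eta-\eta^TN'(\xi)\eta}{1-\sigma^2}.
$$

For each fixed $\xi$, every $\gamma$ with $\|\gamma\|\le g/V$ occurs for some attitude. Thus $\Lambda=\sup_{R,n,\tau}\rho$.

*Step 2: The upper bound.* Direct differentiation of (2), with $s=b\cdot\tau/c$, also gives

$$
\rho=\tau\cdot\partial_\tau a+s\,\partial_\tau\kappa-\kappa s^2 .
$$

The derivatives of $a$ and $\kappa$ are bounded. If $c\ge c_0$, then $s$ is bounded. If $c\le c_0$, then $\kappa\ge\kappa_0$. In both cases $\rho$ is bounded above, so $\Lambda<\infty$. The variational equation gives

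$$
\|\Phi_t'\|\le e^{\Lambda t}.\tag{8}
$$

By Theorem 1, $\Phi_t$ is defined on the whole hemisphere $\mathbb H(b(0))$, which is geodesically convex. Integrating (8) along the shortest arc proves (6).

*Step 3: Sharpness.* We prove the following statement.

> **(S)** For every $\mu<\Lambda$ and $t>0$, there is a $C^1$ map $\psi$ on an interval around $0$ that is flyable in time $t$ and satisfies $\psi(0)=0$ and $\psi'(0)>e^{\mu t}$.

Choose $R,n,\tau$ with $\rho>\mu$, and hold $R$ constant. For a large integer $k$ and $\delta=t/k$, we have $\|\Phi_\delta'(n)\tau\|>e^{\mu\delta}$. Let $\Gamma(x)$ be the unit-speed geodesic with $\Gamma(0)=n$ and $\Gamma'(0)=\tau$. Put $b_0=\Phi_\delta(n)$, and let $p$ be the unit vector along $\Phi'_\delta(n)\tau$, so that $p\perp b_0$.

Apply $\Phi_\delta$ to a short piece of $\Gamma$, and then apply the sweep about $p$. The resulting map of arcs is

$$
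\psi_1(x)=\arcsin\big(p\cdot\Phi_\delta(\Gamma(x))\big).
$$

It is flyable in time $\delta$, with $\psi_1(0)=0$ and $\psi_1'(0)>e^{\mu\delta}$. Proposition 4 returns the image to $\Gamma$ in time $0$. On a small enough interval, the $k$-fold iterate of $\psi_1$ proves (S).

If a bound $Ce^{\mu_0t}$ with $\mu_0<\Lambda$ held, every map flyable in time $t$ would be $Ce^{\mu_0t}$-Lipschitz. This contradicts (S) for $\mu_0<\mu<\Lambda$ and large $t$. ∎

**Remark 2.** If $\Lambda<0$, the difference between the positions of two flights converges, and it changes in total by at most $Vd(n_1(0),n_2(0))/|\Lambda|$. The commands then determine the flight path asymptotically, up to a translation.

### 3.4 Exact entropy under periodic commands

For a command of period $t_p$, let $P=\Phi_{t_p}$. By (5), $P$ maps $\mathbb H(b(0))$ into a compact subset of itself. Therefore

$$
\mathcal A=\bigcap_{k\ge0}P^k(\mathbb H(b(0)))
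$$

is a compact invariant set containing all periodic points. Define the entropy per unit time as $h(R)=h_{\rm top}(P|_{\mathcal A})/t_p$. *Chaos* means $h(R)>0$.

**Theorem 3.** Let $D_\perp>mg$. Then

$$
\sup\{h(R):R\text{ is a smooth periodic command}\}=\max\{\Lambda,0\}.
$$

If $\Lambda<0$, every periodic command has a periodic solution that attracts all solutions exponentially. If $\Lambda>0$, some smooth periodic command has at least $2^k$ solutions of period $kt_p$, for every $k\ge1$.

*Proof.* *Step 1: The upper bound.* By (5), solutions through $\mathcal A$ have $c\ge c_\Omega$. Multiply $Z$ by a smooth function of $c$ that equals $0$ for $c\le c_\Omega/3$ and $1$ for $c\ge2c_\Omega/3$. The new period map is a $C^1$ diffeomorphism of the sphere that agrees with $P$ near $\mathcal A$.

Ruelle's inequality [13] states that, for a $C^1$ map of a compact manifold, the entropy of an ergodic invariant measure is at most the sum of its positive Lyapunov exponents. Consider such a measure on $\mathcal A$ with positive entropy. The inequality for the inverse map shows that one of the two exponents is negative. The other is at most $\Lambda t_p$ by (8), so the entropy is at most $\Lambda t_p$. Topological entropy is the supremum of the entropies of ergodic measures [15]. Hence $h(R)\le\max\{\Lambda,0\}$.

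If $\Lambda<0$, then (6) and $P(\mathcal A)=\mathcal A$ show that $\mathcal A$ is a single point, which attracts all solutions exponentially.

*Step 2: The lower bound.* Let $0<\mu<\Lambda$ and $t=(\log2)/\mu$. By (S), there is a map $\psi$, flyable in time $t$, with $\psi(0)=0$ and $\lambda:=\psi'(0)>2$.

Use latitude $x$ and longitude $y$ with origin at a direction $n_0$, and let $B=[-\ell,\ell]^2$ with $\ell$ small. Sweep $B$ onto $y=0$, apply $\psi$, fold, and transport the result back to $y=0$ with a shift. By Propositions 2–4, the map

$$
P_0(x,y)=\big(|\psi(x)|-\lambda\ell/2,\ 0\big)
$$

is flyable on $B$ in time $t$. Its first component equals $-\lambda\ell/2<-\ell$ at $x=0$ and $\lambda\ell/2+o(\ell)>\ell$ at $x=\pm\ell$. Thus $P_0$ is a horseshoe map with $J_0=[-\ell,-\ell']$ and $J_1=[\ell',\ell]$, for small $\ell'>0$.

Both $B$ and $P_0(B)$ lie in $\mathbb H(n_0)$. By Proposition 2, the approximating command can start and end at the same attitude. Repeat it periodically and smooth it as in Remark 1. Its period map $P$ is a horseshoe map, and $t_p$ is arbitrarily close to $t$.

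Proposition 1 gives $2^k$ fixed points of $P^k$. During the first $k$ iterates, any two of their orbits are at some time separated by at least the distance between $B_0$ and $B_1$. Therefore $h(R)\ge(\log2)/t_p$. Letting $t_p\to t$ and then $\mu\to\Lambda$ finishes the proof. ∎

**Remark 3.** Along the chaotic solutions, both tracking errors are zero, and the attitude, angular rate and control moment in (1) are periodic. The chaos appears in the flight direction.

**Remark 4.** Let $L$ be the lift. For $\beta=0$, the second component of $N$ is $(L+D\tan\alpha)/(mV)$. Taking $\eta=(0,1)$ in (3) shows that $\Lambda>0$ whenever

$$
\frac{d}{d\alpha}(L+D\tan\alpha)<\frac{mg\,|\sin\alpha|}{\cos^2\alpha}
$$

at some $|\alpha|<\pi/2$. This sufficient condition uses only the lift and drag curves.

### 3.5 Chaos within a small incidence window

The sweep of Proposition 3 approaches broadside flight. Near a sufficiently strong stall, it can be replaced by pull-ups and approximately quarter-turn rolls about the wind axis.

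**Assumption 2.** The force is $F(v)=\|v\|^2f(v/\|v\|)$ with $f\in C^2$. It is mirror symmetric about the plane $\beta=0$, and $D_\perp>0$. Write $N=V(\bar N_y,\bar N_z)$. At some point $\xi_*=(0,\tan\alpha_*)$,

$$
A_y:=\frac{\partial\bar N_y}{\partial\xi_y}>0,\qquad A_z:=\frac{\partial\bar N_z}{\partial\xi_z}<0,\qquad E:=\frac{\partial^2\bar N_z}{\partial\xi_y^2}+A_y\sin2\alpha_*\ne0 .
$$

**Theorem 4.** Let Assumption 2 hold, and let $U$ be a closed neighborhood of $(\alpha,\beta)=(\alpha_*,0)$. For every sufficiently large $V$, there is a periodic command whose period map has positive entropy on the set of solutions that remain in $U$ for all time.

*Proof.* For large $V$ we have $D_\perp>mg$. Use the distance $s=Vt$ as time, and work with the body direction $\nu$. Let $\nu_*$ correspond to $\xi_*$. Near $\nu_*$, gravity contributes a term $O(V^{-2})$, uniformly in the attitude. This term is omitted in Steps 1 and 2.

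*Step 1: The saddle.* Take a steady pull-up with pitch rate $Vq$, where $q=\bar N_z(\xi_*)$. By (1), $d(c\xi)/ds=c\,((0,q)-\bar N)$. Equivalently,

$$
\frac{d\xi}{ds}=(I_2+\xi\xi^T)\big((0,q)-\bar N(\xi)\big).
$$

By symmetry, $\xi_*$ is a saddle with eigenvalues $-A_y<0$ and $\lambda_u=-A_z\sec^2\alpha_*>0$. Its local unstable manifold lies on the great circle $\beta=0$.

The coefficient of $\xi_y^2$ in $d\xi_z/ds$ is $-\frac12E\sec^2\alpha_*$. The local stable manifold of a $C^2$ saddle is $C^2$ [17], and its invariance gives

$$
\xi_z-\tan\alpha_*=\frac{E\sec^2\alpha_*}{2(2A_y+\lambda_u)}\,\xi_y^2+o(\xi_y^2).
$$

Great circles are straight lines in the coordinates $\xi$. Near $\nu_*$, the great circle tangent to the stable manifold therefore lies strictly on one side of it, except at $\nu_*$. This circle is orthogonal to $\beta=0$.

*Step 2: The horseshoe.* By the Hartman–Grobman theorem [17], a neighborhood $W\subset U$ of $\nu_*$ has continuous coordinates $(x,y)\in[-1,1]^2$ in which the flow is $(e^{\lambda_us}x,e^{-A_ys}y)$. Take $\ell$ so small that $[-2\ell,2\ell]^2$ lies in a closed spherical cap centered at $\nu_*$ and contained in the interior of $W$.

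Let $Q$ be a quarter turn about $\nu_*$. By Step 1, after decreasing $\ell$ and changing the sign of $x$ if necessary, $x(Q(\pm\ell,0))>0$. Change the angle of $Q$ slightly. These inequalities persist, and the rotated unstable manifold now crosses the stable manifold at $\nu_*$. Hence there are $-\ell<x_1<x_2<\ell$ with $x(Q(x_i,0))<0$.

For small $\epsilon\le\ell$, these four signs persist for $|y|\le\epsilon$. Put $J_0=[-\ell,x_1]$ and $J_1=[x_2,\ell]$. For large $S$,

$$
P_0(z)=\big(e^{\lambda_uS}x(Qz),\ e^{-A_yS}y(Qz)\big)
$$

is a horseshoe map on $B=[-\ell,\ell]\times[-\epsilon,\epsilon]$. On the compact set $K=\{z\in B:|P_{0,x}(z)|\le2\ell\}$, it represents the rotation $Q$ followed by a pull-up of length $S$. Both motions stay in the interior of $W$.

*Step 3: The command.* One such cycle multiplies $R$ on the right by $Q^{-1}\exp(Sq[e_2]_\times)$. Rotations of finite order are dense in $SO(3)$. Perturb $Q$ slightly so that this product has finite order $k$, and redefine $P_0$ and $K$ accordingly. The properties in Step 2 persist, and the attitude repeats after $k$ cycles.

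Perform $Q$ as a uniform rotation over a short distance $\delta$, and restore gravity. For small $\delta$ and large $V$, the actual maps $P_1,\dots,P_k$ of the cycles are arbitrarily close to $P_0$ on $K$, and the corresponding solutions stay in $W$.

Extend each $P_i-P_0$ continuously from $K$ to $B$ with the same componentwise bound, which may be taken smaller than $\ell$. The extended maps are horseshoe maps, and any point that one of them sends into $B$ belongs to $K$. Proposition 1 therefore gives $2^{jk}$ actual periodic solutions of length $jk$ cycles, all contained in $W$.

Any two of these solutions are separated by a fixed distance at the end of some cycle. By uniform continuity of the flow over one period on $\mathcal A$, they are separated by a fixed smaller distance at the start of some period. The entropy of the period map on the stated set is thus at least $k\log2$. ∎

## 4. Examples

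Three examples are evaluated analytically. In each, $w=(\nu_2,\nu_3)$.

**Example 1 (a standard design model).** Let $F=-m\|v\|\operatorname{diag}(k_x,k_y,k_z)v$, which includes the disc-shaped aircraft model of [3], and let $k=\min\{k_y,k_z\}>0$. Then $D_\perp=mkV^2$ and $N=V\operatorname{diag}(k_y,k_z)\xi$. For $V<\sqrt{g/k}$ the thrust can blow up. For $V>\sqrt{g/k}$,

$$
\Lambda=\sup_{0\le\sigma<1}\frac{g\sigma/V-kV}{1-\sigma^2}=-\frac12\Big(kV+\sqrt{k^2V^2-g^2/V^2}\Big)<0 .
$$

The internal dynamics then contract for every command. Constant attitudes give the decay rate $kV$. The worst-case rate is smaller, and it tends to half that value at the threshold speed.

**Example 2 (stable trims and chaos).** At a given airspeed, let

$$
(F_y,F_z)=-mg\,(0.03+2\|w\|^2)\,w .
$$

Here $D_\perp=2.03\,mg$, and the normal force increases with incidence. At any constant attitude,

$$
\dot w=\gamma-(g/V)(0.03+2\|w\|^2)w .
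$$

The Jacobian is symmetric, with eigenvalues at most $-0.03g/V$. Since $\|\gamma\|\le g/V$, there is one equilibrium in $\|w\|<1$, and it attracts every solution exponentially.

Now take $\eta$ parallel to $\xi$ with $\sigma=1/12$. The numerator in (3) is

$$
\frac gV\big(\sigma-0.03-6\sigma^2+4\sigma^4\big)>\frac gV\Big(\frac1{24}-0.03\Big)>0 .
$$

By Theorem 3, some periodic command produces chaos, although every constant attitude has a globally stable trim.

**Example 3 (stall).** Let $(F_y,F_z)=-mkV^2(1+4e^{-16\|\xi\|^2})w$ with $k>0$, extended smoothly across $c=0$, and let $F_x=-mk_xV^2\nu_1$. Then $D_\perp=mkV^2$. At $\tan^2\alpha_*=3/32$, that is, $\alpha_*\approx17^\circ$,

$$
A_y=k(1+4e^{-3/2})>0,\qquad A_z=k(1-8e^{-3/2})<0,
$$

$$
E=-128ke^{-3/2}\tan\alpha_*+A_y\sin2\alpha_*<0 .
$$

For every $V>\sqrt{g/k}$, the supremum of the entropy is $\Lambda\ge-VA_z\sec^2\alpha_*>0.85\,kV$. By Theorem 4, for any prescribed window around $(\alpha_*,0)$, chaos occurs inside that window at all sufficiently high airspeeds.

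## 5. Conclusion

The internal dynamics left by perfect attitude tracking at constant airspeed are governed by two numbers. The sign of $D_\perp-mg$ decides whether the thrust singularity can be reached, apart from the equality case, which is not treated here. When $D_\perp>mg$, the number $\Lambda$ is the exact worst-case separation exponent, and its positive part is the supremum of the entropy over periodic commands. Both numbers are computed from the force law and do not depend on the tracking controller.

The existence, contraction and entropy upper bounds hold for every command, and so also for rate-limited ones. The matching lower bounds use unrestricted rates and thrust, and the chaotic sets obtained need not be large or attracting. The corresponding exact thresholds under fixed actuator limits or rate-dependent aerodynamics remain open.
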